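# How Far Does Self-Identifiability Reach? Leverage Moments and a Trichotomy for Greedy LSVI

Claude

*Autonomous unpublished manuscript*

**Keywords:** exploration-free reinforcement learning; greedy LSVI; self-identifiability; leverage; linear MDPs; regret lower bounds.

## Summary

Saravanan & Salla (2026) quantify self-identifiability by *leverage*: how well a policy's own data predict the effect of changing one action at a state it visits. An optimal policy may be $H$ such changes away. We ask what it costs to pass from one change to $H$. In linear MDPs, the answer depends on which moment of the leverage is bounded, with a phase transition at the second moment. Under Bellman completeness alone, the cost is exponential even when leverage is uniformly bounded.

## Contribution(s)

1. We prove a trichotomy for GREEDY-LSVI in linear MDPs whose leverage has $p$-norm at most $L$. Worst-case regret scales as $(HL)^{p/(p-2)}\sqrt K$ for $p>2$, as $(1+L)^{\Theta(H)}\sqrt K$ for $p=2$, and as $K^{1-\Theta_p(H^{-\kappa})}$ for $1\le p<2$, with $\kappa=\kappa(p)$ determined exactly (Theorems 6.1 and 6.4).

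   **Context:** Earlier analyses assume feature diversity (Civitavecchia & Papini, 2025) or $p=\infty$ (Saravanan & Salla, 2026). For $p>2$, our upper and lower bounds differ by a factor $\widetilde O_p(H\sqrt d)$.

2. We show that on-policy leverage bounds control prediction errors under every policy (Theorems 5.1 and 5.4).

   **Context:** No concentrability or eigenvalue condition is assumed. For $p<2$, the proof leads to a recurrence of the type studied by Fredman & Knuth (1974).

3. Under linear Bellman completeness, worst-case regret is $(1+L)^H\sqrt K$, up to polynomial factors, for every $p\ge2$ (Theorems 6.2 and 6.5).

   **Context:** The polynomial horizon dependence in Theorems 6.7 and 6.9 of Saravanan & Salla (2026) is therefore incorrect (Example 6.3). We recover polynomial dependence for linear MDPs.

## Abstract

Self-identifiability is a local property: it concerns single deviations at states that a policy already visits. We study how much it guarantees over a horizon $H$ when the on-policy leverage of action differences has $p$-norm at most $L$. For GREEDY-LSVI in linear MDPs, we prove upper and lower bounds with three regimes. For $p>2$, regret over $K$ episodes is $\sqrt K$ times a polynomial in $H$. At $p=2$, this factor becomes exponential. For $1\le p<2$, worst-case regret is $K^{1-\Theta_p(H^{-1-1/\sigma})}$, where $p^\sigma+1=2^\sigma$. The polynomial regime disappears if the linear MDP assumption is weakened to linear Bellman completeness.

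## 1 Introduction

A learner that never explores must detect its mistakes from the data those mistakes generate. Saravanan & Salla (2026) call an instance *self-identifiable* if no suboptimal greedy policy has a *decoy*: an environment in which the policy is optimal and produces the same data. Their geometric test asks whether action differences at visited states lie in the span of the on-policy features. Their leverage constant measures how stably they do.

This test looks one deviation ahead, while regret compares the learner with a policy that may deviate at every stage. *How much of a one-step guarantee survives $H$ steps?*

The difficulty comes from states that the current policy seldom visits but a better policy visits often. We therefore treat leverage as a random variable and bound its $p$-norm by $L$. The worst-case regret for large $K$ is as follows.

| | $1\le p<2$ | $p=2$ | $2<p\le\infty$ |
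|---|---|---|---|
| Linear MDP | $K^{1-\Theta_p(H^{-\kappa})}$ | $(1+L)^{\Theta(H)}\sqrt K$ | $(HL)^{p/(p-2)}\sqrt K$ |
| Bellman complete | at least the entry above | $(1+L)^H\sqrt K$ | $(1+L)^H\sqrt K$ |

Section 6 gives the suppressed factors. The exponent $\kappa$ is defined by

$$\kappa:=1+1/\sigma,\qquad (p/2)^\sigma+(1/2)^\sigma=1. \tag{1}$$

The root is unique and satisfies $\sigma\ge1$. For example, bounded *mean* leverage gives regret $K^{1-\Theta(1/H^2)}$.

The first column is the least expected. For $p<2$, a single backup can turn an error $\epsilon$ into $\epsilon^{p/2}$, so a stage-by-stage analysis yields an exponent that is exponentially small in $H$. We show that this loss cannot recur at every stage, because the leverage bound also constrains policies that deviate only part of the way.

## 2 Related work

Decoys and self-identifiability are due to Slivkins et al. (2025). The linear RL formulation, the span test, and the supremum version of leverage are due to Saravanan & Salla (2026). Greedy methods are also known to succeed under diversity in contextual bandits (Bastani et al., 2021) and in exogenous MDPs (Liang et al., 2026). Civitavecchia & Papini (2025) obtain regret $O(H^3\sqrt{dK/\lambda_0})$ under Bellman completeness, with diversity parameter $\lambda_0$. Our conditions allow singular covariances and unbounded leverage.

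Dann et al. (2022) analyze myopic exploration through a gap that involves the occupancies of other policies. Their local sufficient condition, a bound $\delta_P$ on transition ratios between actions, costs $\delta_P^H$. Theorem 5.1 gives a local condition whose cost is polynomial for every constant $L$. Exponential error amplification under realizability is known in offline RL (Wang et al., 2021). Chen et al. (2022) separate low-rank MDPs from linear completeness in reward-free learning with unknown features; our separation uses known features.

We borrow the one-step-back change of measure for low-rank MDPs (e.g., Agarwal et al., 2020) and the idea of stopping a policy when it enters a bad set (Kearns & Singh, 2002). The concentration arguments follow Abbasi-Yadkori et al. (2011), Jin et al. (2020), and Tropp (2011).

## 3 Preliminaries and setup

### 3.1 MDPs and regret

The MDP has standard Borel state spaces $\mathcal S_h$, a finite action set, and horizon $H$. Rewards are nonnegative and sum to at most $1$ along any trajectory, from any starting state. Per-step rewards in $[0,1]$ reduce to this case after division by $H$.

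Policies may be randomized and history-dependent unless stated otherwise. We write $\rho_h^\pi$ for the law of $S_h$ under $\pi$, and $P_hf(s,a):=\mathbb E[f(S_{h+1})\mid s,a]$. Value functions are defined as usual, and $\mathrm{Reg}(K):=\sum_{k\le K}(V_1^\star-V_1^{\pi^k})$.

### 3.2 Linear models

The known features satisfy $\|\phi_h(s,a)\|_2\le1$.

- **Linear Bellman completeness.** For every $w$, the function $r_h+P_h\max_a\langle\phi_{h+1}(\cdot,a),w\rangle$ is linear in $\phi_h$, with $\phi_{H+1}:=0$. Then $Q_h^\star=\langle\phi_h,w_h^\star\rangle$, and we assume $\|w_h^\star\|_2\le B$.
- **Linear MDP.** The functions $r_h$ and $P_hf$ are linear in $\phi_h$ for every bounded measurable $f$, with coefficient norms at most $B$ and $B\|f\|_\infty$, respectively. Jin et al. (2020) take $B=\sqrt d$.

### 3.3 GREEDY-LSVI

Ties are broken by a fixed order whose first action is called $0$. Let $\Pi$ be the class of *greedy policies* $\pi_h(s)=\arg\max_a\langle\phi_h(s,a),w_h\rangle$, with $w\in(\mathbb R^d)^H$. Put

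$$x_{\tau,h}:=\phi_h(S_{\tau,h},A_{\tau,h}),\qquad \Lambda_{k,h}:=\lambda I+\sum_{\tau<k}x_{\tau,h}x_{\tau,h}^\top.$$

In episode $k$, GREEDY-LSVI sets $\widehat V_{k,H+1}=0$ and computes, for $h=H,\dots,1$,

$$\widehat w_{k,h}=\Lambda_{k,h}^{-1}\sum_{\tau<k}x_{\tau,h}\big(R_{\tau,h}+\widehat V_{k,h+1}(S_{\tau,h+1})\big),\qquad \widehat V_{k,h}=\Big[\max_a\langle\phi_h(\cdot,a),\widehat w_{k,h}\rangle\Big]_0^1 .$$

It then plays the greedy policy $\pi^k$ of $\widehat w_k$. Here $[\cdot]_0^1$ denotes clipping, which Saravanan & Salla (2026, §S.5) also use in their analysis. Our lower bounds hold with or without it.

## 4 Leverage moments

For a deterministic Markov policy $\pi$, let

$$\Sigma_h(\pi):=\mathbb E^\pi[\phi_h(S_h,A_h)\phi_h(S_h,A_h)^\top],\qquad \Delta_h^\pi(s,a):=\phi_h(s,a)-\phi_h(s,\pi_h(s)).$$

**Definition 4.1 (Leverage moments).** *Let $\ell_h^\pi(s):=\max_a\|\Delta_h^\pi(s,a)\|_{\Sigma_h(\pi)^\dagger}$ if all these differences lie in $\mathrm{Range}(\Sigma_h(\pi))$, and $\ell_h^\pi(s):=\infty$ otherwise. For $1\le p\le\infty$, set*

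$$L_p(\pi):=\max_h\|\ell_h^\pi\|_{L^p(\rho_h^\pi)},\qquad L_p:=\sup_{\pi\in\Pi}L_p(\pi).$$

When finite, $\ell_h^\pi(s)$ is the smallest constant for which

$$|\langle\Delta_h^\pi(s,a),u\rangle|\le\ell_h^\pi(s)\,\|u\|_{\Sigma_h(\pi)}\qquad\text{for all }a,u. \tag{2}$$

**Remark 4.2 (Relation to earlier conditions).** By Theorem 5.4(1) of Saravanan & Salla (2026), a decoy forces some action difference out of the on-policy span with positive probability. Hence $L_1<\infty$ implies self-identifiability. By their Lemma 6.3, the hypotheses of their regret theorems give $L_\infty(\pi)\le L$ for every suboptimal $\pi\in\Pi$. Uniform diversity, $\Sigma_h(\pi)\succeq\lambda_0I$, gives $L_\infty\le2/\sqrt{\lambda_0}$.

Throughout, $L\ge1$.

## 5 From on-policy geometry to all policies

### 5.1 At and above the second moment

For $p\ge2$, set $\theta:=1-2/p$ and

$$C_2:=(1+L)^H,\qquad C_p:=(1+\theta HL)^{1/\theta}\quad(p>2).$$

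**Theorem 5.1 (Linear transfer).** *In a linear MDP, let $p\ge2$ and $L_p(\pi)\le L$. For every policy $\nu$, stage $h$, and $u\in\mathbb R^d$,*

$$\mathbb E^\nu|\langle\phi_h(S_h,A_h),u\rangle|\le C_p\|u\|_{\Sigma_h(\pi)}.$$

*Proof.* Let $c_0=1$ and $c_h=c_{h-1}+Lc_{h-1}^{2/p}$. We show by induction that $\rho_h^\nu$ has a density $z_h$ with respect to $\rho_h^\pi$, with $\|z_h\|_2\le c_{h-1}$. Function norms are taken under $\pi$. Initially $z_1=1$.

Since $\|z_h\|_1=1$, interpolation gives $\|z_h\|_{p/(p-1)}\le\|z_h\|_2^{2/p}$. By (2) and Hölder's inequality,

$$\mathbb E^\nu|\langle\phi_h,u\rangle|\le\mathbb E^\pi\big[z_h|\langle\phi_h,u\rangle|\big]+\mathbb E^\pi[z_h\ell_h^\pi]\,\|u\|_{\Sigma_h(\pi)}\le c_h\|u\|_{\Sigma_h(\pi)}. \tag{3}$$

For bounded $f$, choose $u$ with $P_hf=\langle\phi_h,u\rangle$. Jensen's inequality gives $\|u\|_{\Sigma_h(\pi)}\le\|f\|_2$, so $\mathbb E^\nu f(S_{h+1})\le c_h\|f\|_2$. Taking indicators of null sets shows that $z_{h+1}$ exists. Taking $f=\min\{z_{h+1},n\}$ and letting $n\to\infty$ gives $\|z_{h+1}\|_2\le c_h$.

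For $p=2$, we have $c_h=(1+L)^h$. For $p>2$, concavity gives

$$c_h^\theta=c_{h-1}^\theta(1+Lc_{h-1}^{-\theta})^\theta\le c_{h-1}^\theta+\theta L.$$

Thus $c_h\le C_p$ in (3). ∎

### 5.2 Below the second moment

In this subsection, fix a linear MDP, $1\le p<2$, and $\pi\in\Pi$, and assume $L_p\le L$. We first extend the leverage bound to state distributions generated by arbitrary policies.

**Lemma 5.2 (Arbitrary roll-in).** *For every policy $\nu$, stage $h$, and $u\in\mathbb R^d$,*

$$\mathbb E^\nu\max_a|\langle\Delta_h^\pi(S_h,a),u\rangle|^p\le L^p\big(\mathbb E^\nu\langle\phi_h(S_h,\pi_h(S_h)),u\rangle^2\big)^{p/2}.$$

*Proof.* Write the claim as $\mathbb E^\nu X\le L^p(\mathbb E^\nu Y)^{p/2}$, where $X$ and $Y$ are bounded functions of $S_h$. If $\nu\in\Pi$, replace its stage-$h$ rule by $\pi_h$. The new policy is greedy and has the same law of $S_h$, so (2) proves the claim.

Let $T$ be any tangent line of the concave function $y\mapsto y^{p/2}$ at a positive point. Then $\mathbb E^\nu[X-L^pT(Y)]\le0$ for all $\nu\in\Pi$. In a linear MDP, some greedy policy maximizes this expectation among all policies, since every dynamic-programming backup is linear. Hence $\mathbb E^\nu X\le L^pT(\mathbb E^\nu Y)$ for every $\nu$. Take the infimum over $T$. ∎

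Let $\nu|g$ denote the policy that follows $\nu$ before stage $g$ and $\pi$ from stage $g$ on. Define $D_N:=(2HL^2)^{N-1}$ and

$$a_1:=1,\qquad a_N:=\min_{J+M=N,\ J,M\ge1}\Big(\frac2p\,a_J+2a_M\Big). \tag{4}$$

**Lemma 5.3 (Splitting the horizon).** *Let $N\le H$ and $g\le t\le H$, with $t-g<N$. For every policy $\nu$, measurable $f:\mathcal S_t\to[0,1]$, and $\epsilon>0$,*

$$\mathbb E^{\nu|g}f(S_t)\le\epsilon\quad\Longrightarrow\quad\mathbb E^\nu f(S_t)\le D_N\,\epsilon^{1/a_N}.$$

*Proof.* We may assume $\epsilon\le1$. We induct on $N$. If $N=1$, then $t=g$ and the two expectations agree. Otherwise, let $J,M$ attain the minimum in (4). If $t-g<M$, the statement for $M$ suffices. So assume that $m:=t-M+1>g$, and note that $m-g\le J$.

Let $v_t:=f$ and $v_h(s):=P_hv_{h+1}(s,\pi_h(s))$. Put $\vartheta:=\epsilon^{a_M/a_N}\ge\epsilon$. For $g\le h<m$, define the set of states at which one deviation matters:

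$$E_h:=\Big\{s:\max_a|P_hv_{h+1}(s,a)-v_h(s)|>\vartheta\Big\}.$$

*Step 1: $\nu$ seldom enters these sets.* Under $\nu|g$, we have $\mathbb Ev_h(S_h)^2\le\mathbb Ev_h(S_h)\le\epsilon$. Apply Lemma 5.2 to $\nu|g$ and the coefficient vector of $P_hv_{h+1}$. Markov's inequality gives

$$\mathbb P^{\nu|g}(S_h\in E_h)\le L^p\epsilon^{p/2}\vartheta^{-p}=L^p\epsilon^{a_J/a_N}.$$

Since $h-g<J$, the statement for $J$ yields

$$\mathbb P^\nu(S_h\in E_h)\le L^2D_J\,\epsilon^{1/a_N}. \tag{5}$$

*Step 2: outside these sets, little is gained.* Let $\tilde\nu$ follow $\nu$, but switch permanently to $\pi$ at the first $h\in[g,m)$ with $S_h\in E_h$. Under $\tilde\nu$, each increment $v_{h+1}(S_{h+1})-v_h(S_h)$ with $g\le h<m$ has mean at most $\vartheta$. Therefore

$$\mathbb E^{\tilde\nu|m}f(S_t)=\mathbb E^{\tilde\nu}v_m(S_m)\le\epsilon+J\vartheta\le H\vartheta.$$

Since $t-m<M$, the statement for $M$, applied to $\tilde\nu$ from stage $m$, yields

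$$\mathbb E^{\tilde\nu}f(S_t)\le HD_M\,\epsilon^{1/a_N}. \tag{6}$$

Couple $\nu$ and $\tilde\nu$ until the switch. By (5), (6), and a union bound,

$$\mathbb E^\nu f(S_t)\le(HD_M+JL^2D_J)\,\epsilon^{1/a_N}\le D_N\,\epsilon^{1/a_N}.\qquad∎$$

**Theorem 5.4 (Hölder transfer).** *In a linear MDP, let $1\le p<2$ and $L_p\le L$. For every $\pi\in\Pi$, policy $\nu$, stage $h$, and $u\in\mathbb R^d$,*

$$\mathbb E^\nu\min\{1,|\langle\phi_h(S_h,A_h),u\rangle|\}\le(2HL^2)^H\,\|u\|_{\Sigma_h(\pi)}^{1/(2H^\kappa)}.$$

*Proof.* We first show that $a_N\le2N^\kappa$. This order of growth is classical (Fredman & Knuth, 1974); we include the short argument.

In a binary tree, give the root weight $1$, and give the children of a node of weight $w$ the weights $2w/p$ and $2w$. By (4), $a_N$ is at most the total leaf weight of any such tree with $N$ leaves. Grow a tree by repeatedly splitting a lightest leaf. By (1), the sum of $w^{-\sigma}$ over the leaves remains $1$, so each leaf that is split has weight at most $N^{1/\sigma}$. All $N$ final leaves then have weight at most $2N^{1/\sigma}$, as required.

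Now let $f(s):=\max_a\min\{1,|\langle\phi_h(s,a),u\rangle|\}$. By (2),

$$\mathbb E^\pi f(S_h)\le\min\{1,(1+L)\|u\|_{\Sigma_h(\pi)}\}.$$

Apply Lemma 5.3 with $g=1$, $t=h$, and $N=H$, letting $\epsilon\downarrow0$ if this bound is zero. Finally, use $a_H\le2H^\kappa$ and $1+L\le2HL^2$. ∎

## 6 Regret consequences for GREEDY-LSVI

### 6.1 Failure: self-identifiable instances can be hard

The next two theorems hold for all $H,K,L\ge1$ and all $\lambda>0$, with a universal constant $c>0$. The instances have finitely many states, two actions, and deterministic rewards. They may depend on $K$, and all are self-identifiable by Remark 4.2.

**Theorem 6.1 (Lower bounds in linear MDPs).** *In each case below, there is a linear MDP with $L_p\le L$ and $B=\sqrt d$ on which the bound holds with probability at least $1/2$.*

1. *For $2<p\le\infty$ and $H\ge(4/\theta)\log_2L$, with $d=3$,*
$$\mathrm{Reg}(K)\ge c\min\big\{K,\ (\theta HL/40)^{1/\theta}\sqrt K\big\}.$$
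2. *For $p=2$, with $d=3$,*
$$\mathrm{Reg}(K)\ge c\min\big\{K,\ (1+L/5)^{H/2}\sqrt K\big\}.$$
3. *For $1\le p<2$, with $d=H+1$,*
$$\mathrm{Reg}(K)\ge(2H+2)^{-(H+1)}\,K^{1-\frac{2+p}{2-p}H^{-\kappa}}.$$

**Theorem 6.2 (Lower bound under Bellman completeness).** *There is a linear Bellman-complete MDP with $d=2$, $B=\sqrt2$, and $L_\infty\le L$ on which, with probability at least $1/2$,*

$$\mathrm{Reg}(K)\ge c\min\big\{K/H,\ (1+L)^H\sqrt{K/H}\big\}.$$

The mechanism is already visible in one dimension.

**Example 6.3 (Doubling chain).** Let $\mathcal S_h=\{0,\dots,h-1\}$. Action $a\in\{0,1\}$ moves state $j$ to $j+a$, and $\phi_h(j,a)=2^{j+a-h}$. The only reward is Bernoulli with mean $\phi_H(S_H,A_H)$.

The backup of $w\phi_{h+1}$ is $\max\{w,w/2\}\phi_h$. Thus the MDP is Bellman complete, with $Q_h^\star=\phi_h$ and $B=L_\infty=1$. The features are positive scalars, so no environment with these features has a singular on-policy covariance. The instance is therefore self-identifiable, and Assumption 5.3 of Saravanan & Salla (2026) holds vacuously. Their witnessed margin holds with $\gamma_0=1/2$ and $p_0=1$, at the first use of action $0$.

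For $K=2^{H-1}$, Lemma A.1 gives $\mathrm{Reg}(K)\ge2^{H-2}$ with probability at least $1/2$. With $\lambda=1$ and $\delta=1/4$, their Theorems 6.7 and 6.9 assert bounds of $\mathrm{poly}(H)2^{H/2}$ and $\mathrm{poly}(H)$. Both fail for large $H$. Their proofs rely, in Lemma S.5.4, on $y^\top Ay\le\|y\|_\infty^2\mathrm{tr}(A)$ for $A\succeq0$, which is false for $y=\mathbf 1$ and $A=\mathbf 1\mathbf 1^\top$.

### 6.2 Success: upper bounds in each regime

For $\delta\in(0,1)$, put

$$\iota:=\log(6dHK/\delta),\qquad\beta:=5\sqrt{d\iota}+2\sqrt\lambda B,\qquad\bar\beta:=\beta\sqrt{1+\iota/\lambda}.$$

**Theorem 6.4 (Upper bounds in linear MDPs).** *In a linear MDP, let $\lambda\ge1$. With probability at least $1-\delta$, the following hold.*

1. *If $p\ge2$ and $L_p(\pi)\le L$ for every suboptimal $\pi\in\Pi$, then*
$$\mathrm{Reg}(K)\le1+4HC_p\bar\beta\sqrt K.$$
*If, in addition, each such policy has $V_1^\star-V_1^\pi\ge\Gamma>0$, then $\mathrm{Reg}(K)\le1+8(HC_p\bar\beta)^2/\Gamma$.*
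2. *If $1\le p<2$ and $L_p\le L$, then*
$$\mathrm{Reg}(K)\le1+3H(2HL^2)^H\bar\beta\,K^{1-\frac14H^{-\kappa}}.$$

Since $C_\infty=1+HL$, part 1 gives polynomial horizon dependence in linear MDPs under the hypotheses of Saravanan & Salla (2026). Their witnessed margin gives $\Gamma=p_0\gamma_0$, and hence logarithmic regret up to powers of $\iota$.

**Theorem 6.5 (Upper bound under Bellman completeness).** *Suppose $Q_h^\star=\langle\phi_h,w_h^\star\rangle$ with $\|w_h^\star\|_2\le B$, and $L_2\le L$. If $\lambda\ge H\iota$, then with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le14H^{3/2}(1+L)^H\beta\sqrt{dK\iota}.$$

Theorems 6.2 and 6.5 show that the base $1+L$ is exact for every $p\in[2,\infty]$. The upper bound uses only realizability of $Q^\star$, so completeness does not improve this base.

## 7 Discussion and implications

The two model classes differ in where a deviation can lead. In a linear MDP with $L_2(\pi)<\infty$, every policy's state distribution has a density with respect to that of $\pi$, so on-policy leverage bounds continue to apply. In Example 6.3, a deviation leads to states that $\pi$ never visits, where the features are twice as large.

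Our hard instances have no decoys, but each has an approximate one. Erasing all rewards makes the all-zero policy optimal and changes its trajectory law by at most $1/(2K)$ in total variation. The lower bounds thus apply to any learner that keeps this policy until it sees a reward.

Several gaps remain. For $p>2$ and $B=\sqrt d$, the bounds differ by $\widetilde O_p(H\sqrt d)$. For linear MDPs at $p=2$, we do not determine the exact base. For $p<2$, we determine the power $\kappa$ but not the constant multiplying $H^{-\kappa}$, and the Bellman-complete case is open. Our upper bounds use clipping. Theorems 6.4(2) and 6.5 also require the leverage bound for optimal greedy policies.

## 8 Conclusion

In linear MDPs, the cost of pure exploitation is governed by the tail of the leverage. Any moment above the second gives $\sqrt K$ regret with polynomial horizon dependence. The second moment gives exponential dependence, and lower moments change the exponent of $K$. Under Bellman completeness alone, even bounded leverage leaves an exponential cost.

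## A Auxiliary lemmas

Let $\pi^0$ be the policy that always plays action $0$.

**Lemma A.1 (Trap).** *Suppose $\pi^0$ receives a nonzero reward with probability $q\le1/(2K)$. Then, with probability at least $1/2$, $\mathrm{Reg}(K)=K(V_1^\star-V_1^{\pi^0})$.*

*Proof.* While all observed rewards are zero, backward induction gives $\widehat w_{k,h}=0$, so $\pi^k=\pi^0$. This lasts for $K$ episodes with probability at least $(1-q)^K\ge1/2$. ∎

**Lemma A.2 (Leverage from atoms).** *Suppose a random feature with second moment $\Sigma$ equals $y_i$ on disjoint events of probabilities $m_i>0$. If $\Delta=\sum_ib_iy_i$, then for all $u$,*

$$|\langle\Delta,u\rangle|\le\Big(\sum_ib_i^2/m_i\Big)^{1/2}\|u\|_\Sigma.$$

*Proof.* Apply Cauchy–Schwarz and $\sum_im_i\langle y_i,u\rangle^2\le\|u\|_\Sigma^2$. ∎

## B Proof of Theorem 6.1

In both constructions, $\phi_h(s,a)$ is the probability vector of the next state. The only reward is paid at stage $H$ and equals the coordinate of $\phi_H$ belonging to a goal state. These are linear MDPs with $B=\sqrt d$, and a policy's value is its probability of reaching the goal.

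### B.1 The case $p\ge2$

**Construction.** Set

$$x_1=2,\qquad\eta_h=(L/5)x_h^{-\theta},\qquad x_{h+1}=x_h\sqrt{1+\eta_h},\qquad Z=\sum_{h\le H}\eta_hx_h.$$

Then $Z\ge\eta_1x_1\ge1/5$ and $x_{H+1}\le2+Z/2\le11Z$. Let

$$\sqrt q=\min\{(2K)^{-1/2},(2Z+4)^{-1}\},\qquad\epsilon_h=\eta_hx_h\sqrt q.$$

It follows that $x_h\sqrt q\le1$, $\epsilon_h\le\eta_h$, and $\sum_h\epsilon_h\le1/2$.

The states are *live*, *goal*, and *dead*, with initial probabilities $1/4$, $q$, and $3/4-q$. Goal and dead are absorbing. At live, the features of actions $0$ and $1$ are

$$y_0=\frac{e_{\rm live}+\eta_he_{\rm dead}}{1+\eta_h},\qquad y_1=(1-\epsilon_h)e_{\rm live}+\epsilon_he_{\rm goal}.$$

**Leverage.** Fix a deterministic Markov policy. Let $m_h$ and $g_h$ be its stage-$h$ probabilities of live and goal. We claim that

$$m_hx_h^2\ge1/2,\qquad g_h\ge q\,m_hx_h^2. \tag{7}$$

Initially $m_1x_1^2=1$ and $g_1=q$. Action $0$ changes neither $m_hx_h^2$ nor $g_h$. Action $1$ multiplies $m_hx_h^2$ by at least $1-\epsilon_h$, which proves the first inequality. Since $\epsilon_h\ge\eta_hx_h^2q$, action $1$ also gives

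$$g_{h+1}=g_h+\epsilon_hm_h\ge q\,m_hx_h^2(1+\eta_h)\ge q\,m_{h+1}x_{h+1}^2.$$

This proves (7). Next, write

$$y_1-y_0=\big((1-\epsilon_h)\eta_h-\epsilon_h\big)y_0-(1-\epsilon_h)\eta_he_{\rm dead}+\epsilon_he_{\rm goal}.$$

The coefficients have magnitudes at most $\eta_h,\eta_h,\epsilon_h$. Expanding in $y_1$ instead of $y_0$ divides them by $(1+\eta_h)(1-\epsilon_h)\ge1/2$. Dead has probability at least $m_h$, and (7) gives $\epsilon_h^2/g_h\le\eta_h^2/m_h$. By Lemma A.2, the leverage at live is at most $2\sqrt3\,\eta_h/\sqrt{m_h}$. It is zero elsewhere, so

$$\|\ell_h^\pi\|_p\le2\sqrt3\,\eta_hm_h^{-\theta/2}=\frac{2\sqrt3L}{5}(m_hx_h^2)^{-\theta/2}\le\frac{2\sqrt6L}{5}\le L.$$

**Regret.** Policy $\pi^0$ is rewarded with probability $q$ and has value $q$. Always playing $1$ keeps $m_h\ge1/8$ and has value at least $q+Z\sqrt q/8$. By Lemma A.1, with probability at least $1/2$,

$$\mathrm{Reg}(K)\ge KZ\sqrt q/8\ge c\min\{K,\ x_{H+1}\sqrt K\}.$$

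For $p=2$, we have $x_{H+1}=2(1+L/5)^{H/2}$, which proves part 2.

For $p>2$, put $z_h=x_h^\theta\ge1$, so that $z_{h+1}=z_h(1+L/(5z_h))^{\theta/2}$. While $z_h<L/5$, each step multiplies it by at least $2^{\theta/2}$. This phase lasts at most $(2/\theta)\log_2L\le H/2$ steps. Each later step adds at least $\theta L/20$, because $(1+t)^{\theta/2}\ge1+\theta t/4$ on $[0,1]$. Hence $z_{H+1}\ge\theta HL/40$, which proves part 1. ∎

### B.2 The case $1\le p<2$

**Construction.** Set

$$b=\frac2p,\quad\alpha=\frac{b-1}{b+1}=\frac{2-p}{2+p},\quad\zeta=\frac1{2H+2},\quad\epsilon=K^{-1/(\alpha H^\kappa)},\quad\omega_n=\zeta\epsilon^{\alpha(n^\kappa-1)}.$$

Then $\sum_{n\le H+1}\omega_n\le1/2$. At stage $h$, the states are *dead* and *tickets* $h,\dots,H+1$. Ticket $H+1$ is the goal. Initially, ticket $t$ has probability $\epsilon\omega_t$, and dead has the remaining mass.

At stage $h$, every state other than ticket $h$ stays fixed under both actions. On ticket $h$, action $0$ leads to dead. Action $1$ leads to ticket $t>h$ with probability $\omega_{t-h}$, and otherwise to dead. The total ticket probability is always at most $\epsilon/2\le1/2$.

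**Leverage.** By (1), $b^{-\sigma}+2^{-\sigma}=1$. Hölder's inequality therefore gives $(J+M)^\kappa\le bJ^\kappa+2M^\kappa$. Since $\alpha(b+1)=b-1$, we obtain

$$\epsilon^{b-1}\omega_J^b\,\omega_M^2\le\zeta^{b+1}\omega_{J+M}\qquad(J,M\ge1). \tag{8}$$

Fix a deterministic Markov policy and a stage $h$. Let $I$ consist of $0$ and the stages $i<h$ at which the policy plays $1$ on ticket $i$. Put $\mu_0=\epsilon$. For $i\ge1$, let $\mu_i\le\epsilon$ be the probability of ticket $i$ at stage $i$. At stage $h$, ticket $t\ge h$ has probability

$$m_t=\sum_{i\in I}\mu_i\omega_{t-i}.$$

Choose the index $i$ that contributes most to $m_h$. Then $m_h\le H\mu_i\omega_{h-i}$ and $m_t\ge\mu_i\omega_{t-i}$. By (8), for $t>h$,

$$\frac{m_h^b\,\omega_{t-h}^2}{m_t}\le H^b\mu_i^{b-1}\frac{\omega_{h-i}^b\,\omega_{t-h}^2}{\omega_{t-i}}\le H^b\zeta^{b+1}.$$

The only nonzero action difference occurs on ticket $h$ and equals $\pm\sum_{t>h}\omega_{t-h}(e_t-e_{\rm dead})$. Dead has probability at least $1/2$, so Lemma A.2 gives

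$$\|\ell_h^\pi\|_p^2\le m_h^b\Big(\sum_{t>h}\frac{\omega_{t-h}^2}{m_t}+\frac12\Big)\le(H\zeta)^{b+1}+\frac14\le1.$$

**Regret.** Policy $\pi^0$ is rewarded with probability $q=\epsilon\omega_{H+1}\le\zeta\epsilon^{\alpha H^\kappa}\le1/(2K)$, and its value is $q$. Always playing $1$ also reaches the goal along tickets $1,2,\dots,H+1$, a path of probability $\epsilon\zeta^{H+1}$. Lemma A.1 gives $\mathrm{Reg}(K)\ge K\epsilon\zeta^{H+1}$ with probability at least $1/2$, which proves part 3. ∎

## C Proof of Theorem 6.2

**Construction.** Let

$$\gamma=1+\frac L{\sqrt{1+9/H}},\qquad m_0=\min\Big\{\frac1{4H\gamma^H},\frac1{\sqrt{2HK}}\Big\},\qquad q=Hm_0^2.$$

For $0\le j\le H$, put $m_j=\gamma^jm_0$, $g_j=q+m_j-m_0$, and $x_j=m_j/(1-g_j)$. Then $q\le1/(2K)$, and

$$g_j\le\frac1{2H},\qquad x_j\le2m_j,\qquad m_j^2\le2m_0^2+2(m_j-m_0)^2\le\frac{2g_j}H. \tag{9}$$

The stage-$h$ states are $0,\dots,h-1$ and an absorbing goal. The initial state is the goal with probability $q$, and is $0$ otherwise. The features are

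$$\phi_h(j,0)=(\gamma^{H-h}x_j,\,0),\qquad\phi_h(j,1)=(\gamma^{H-h+1}x_j,\,(\gamma-1)x_j),\qquad\phi_h(\mathrm{goal},\cdot)=(0,1).$$

All have norm at most $1$. The second coordinate is the probability of moving to the goal; otherwise, $j$ moves to $j+a$. The only reward is the second coordinate at stage $H$. A deterministic policy that has played $1$ exactly $j$ times off the goal is at the goal with probability $g_j$, and at state $j$ otherwise.

**Completeness.** For $h<H$ and any $w\in\mathbb R^2$,

$$\max_a\langle\phi_{h+1}(j,a),w\rangle=\gamma^{H-h}x_j\,\omega,\qquad\omega:=\max\{w_1/\gamma,\ w_1+(\gamma-1)\gamma^{h-H}w_2\}.$$

Since $(1-(\gamma-1)x_j)x_{j+1}=\gamma x_j$, the backup is linear with coefficient $(\omega,w_2)$. Backward induction gives $w_h^\star=(1-\gamma^{h-H},1)$, whose norm is at most $\sqrt2$.

**Leverage.** We have

$$\phi_h(j,1)-\phi_h(j,0)=(\gamma-1)\big(\phi_h(j,0)+x_j(0,1)\big)=\frac{\gamma-1}\gamma\big(\phi_h(j,1)+x_j(0,1)\big).$$

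For either on-policy action, Lemma A.2 and (9) bound the squared leverage by

$$(\gamma-1)^2\Big(\frac1{1-g_j}+\frac{x_j^2}{g_j}\Big)\le(\gamma-1)^2(1+9/H)=L^2.$$

**Regret.** Policy $\pi^0$ is rewarded with probability $q$. It loses $g_H-g_0=m_0(\gamma^H-1)\ge m_0\gamma^H/5$, because $\gamma\ge1+10^{-1/2}$. Moreover,

$$\gamma^H\ge(1+L)^H(1+9/H)^{-H/2}\ge e^{-9/2}(1+L)^H.$$

Lemma A.1 completes the proof. ∎

## D Proofs for the upper bounds

### D.1 Concentration

For any real labels $y_\tau$, we have the projection inequality

$$\Big\|\sum_{\tau<k}x_{\tau,h}y_\tau\Big\|_{\Lambda_{k,h}^{-1}}\le\Big(\sum_{\tau<k}y_\tau^2\Big)^{1/2}. \tag{10}$$

In particular, $\|\widehat w_{k,h}\|_2\le2\sqrt K$. Let $\mathcal N$ be a $K^{-1/2}$-net of this ball, with $|\mathcal N|\le(5K)^d$. Put $\delta'=\delta/(6H(5K)^d)$, so that $\log(1/\delta')\le2d\iota$.

Let $\mathcal F_{h+1}$ consist of $V_{h+1}^\star$ and the functions $[\max_a\langle\phi_{h+1}(\cdot,a),w\rangle]_0^1$ for $w\in\mathcal N$. Define

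$$\varepsilon_{\tau,h}(f):=R_{\tau,h}+f(S_{\tau,h+1})-(r_h+P_hf)(S_{\tau,h},A_{\tau,h}).$$

**Lemma D.1 (Confidence event).** *Let $\lambda\ge1$. With probability at least $1-\delta/2$, for all $k\le K$, $h\le H$, and $f\in\mathcal F_{h+1}$,*

$$\Big\|\sum_{\tau<k}x_{\tau,h}\varepsilon_{\tau,h}(f)\Big\|_{\Lambda_{k,h}^{-1}}^2\le5d\iota, \tag{11}$$

$$\sum_{\tau<k}\Sigma_h(\pi^\tau)\preceq(1+\iota/\lambda)\Lambda_{k,h}. \tag{12}$$

*Proof.* For fixed $h$ and $f$, the noise is conditionally centered and $1$-sub-Gaussian. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta'$, the left side of (11) is at most $\log\det(\Lambda_{k,h}/\lambda)+2\log(1/\delta')$ for all $k$. This is at most $5d\iota$. The union bound costs at most $\delta/3$.

For (12), we use Lemma 2.1 of Tropp (2011). It states that if symmetric matrices $X_\tau$ are adapted, $W_\tau$ are predictable, and $\log\mathbb E_{\tau-1}e^{X_\tau}\preceq W_\tau$, then $\mathrm{tr}\exp\sum_{\tau<k}(X_\tau-W_\tau)$ is a positive supermartingale starting at $d$.

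Take $t=\iota/\lambda$, $X_\tau=-tx_{\tau,h}x_{\tau,h}^\top$, and $W_\tau=-(1-e^{-t})\Sigma_h(\pi^\tau)$. The hypothesis follows from $e^{-txx^\top}\preceq I-(1-e^{-t})xx^\top$. By Ville's inequality, the supermartingale stays below $e^\iota$ except with probability $\delta/(6H)$. In that case,

$$(1-e^{-t})\sum_{\tau<k}\Sigma_h(\pi^\tau)\preceq t\Lambda_{k,h}.$$

Use $t/(1-e^{-t})\le1+t$ and a union bound over $h$. ∎

### D.2 Proof of Theorem 6.4

Work on the event of Lemma D.1. Fix an episode $k$ and omit it from subscripts.

**Residuals.** Write $r_h+P_h\widehat V_{h+1}=\langle\phi_h,\bar w_h\rangle$ with $\|\bar w_h\|_2\le2B$, and let $\xi_h=\widehat w_h-\bar w_h$. Then

$$\Lambda_h\xi_h=\sum_{\tau<k}x_{\tau,h}\varepsilon_{\tau,h}(\widehat V_{h+1})-\lambda\bar w_h.$$

Replacing $\widehat V_{h+1}$ by its net approximation changes each noise term by at most $2/\sqrt K$. By (10) and (11),

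$$\|\xi_h\|_{\Lambda_h}\le\sqrt{5d\iota}+2+2\sqrt\lambda B\le\beta. \tag{13}$$

**Loss in one episode.** Let $\psi_h=\min\{1,|\langle\phi_h,\xi_h\rangle|\}$. Because true values lie in $[0,1]$,

$$(V_h^\star-\widehat V_h)_+(s)\le\big(\psi_h+P_h(V_{h+1}^\star-\widehat V_{h+1})_+\big)(s,\pi_h^\star(s)),$$

$$(\widehat V_h-V_h^{\pi^k})_+(s)\le\big(\psi_h+P_h(\widehat V_{h+1}-V_{h+1}^{\pi^k})_+\big)(s,\pi_h^k(s)).$$

Unrolling these inequalities gives

$$V_1^\star-V_1^{\pi^k}\le\sum_h\big(\mathbb E^{\pi^\star}\psi_h+\mathbb E^{\pi^k}\psi_h\big). \tag{14}$$

**Summation.** Suppose that $n\ge1$ earlier episodes used suboptimal policies. By (12) and (13), for each $h$, at least one of those policies $\pi^\tau$ satisfies

$$\|\xi_h\|_{\Sigma_h(\pi^\tau)}\le\bar\beta/\sqrt n.$$

We apply the results of Section 5 to that policy, separately for each $h$.

For $p\ge2$, Theorem 5.1 bounds (14) by $G/\sqrt n$, where $G=2HC_p\bar\beta$. The first suboptimal episode costs at most $1$, so $n+1$ suboptimal episodes cost at most $1+2G\sqrt n$ in total. We always have $n\le K$. Under the gap condition, we also have $n\le G^2/\Gamma^2$. This proves part 1.

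For $p<2$, Theorem 5.4 bounds (14) by $2H(2HL^2)^H\bar\beta\,n^{-t}$, where $t=1/(4H^\kappa)$. Since $\sum_{n\le K}n^{-t}\le\frac43K^{1-t}$, part 2 follows. ∎

### D.3 Proof of Theorem 6.5

**Empirical action differences.** Define

$$Z_{\tau,h}(w):=\min\Big\{1,\ \max_a|\langle\Delta_h^{\pi^\tau}(S_{\tau,h},a),w-w_h^\star\rangle|\Big\}.$$

Given earlier episodes, its second moment is at most $L^2\|w-w_h^\star\|_{\Sigma_h(\pi^\tau)}^2$. For $Y\in[0,1]$ and $0<t\le1$, we have $\mathbb Ee^{tY}\le\exp((t+t^2)\mathbb EY)$. Apply this conditionally with $t=1/H$, followed by Ville's inequality and a union bound. With probability at least $1-\delta/6$, for all $k,h$ and $w\in\mathcal N$,

$$\sum_{\tau<k}Z_{\tau,h}(w)^2\le(1+1/H)L^2\sum_{\tau<k}\|w-w_h^\star\|_{\Sigma_h(\pi^\tau)}^2+2Hd\iota.$$

Work on this event and that of Lemma D.1. Put

$$e_{k,h}=\widehat w_{k,h}-w_h^\star,\qquad y_h=1+\|e_{k,h}\|_{\Lambda_{k,h}},\qquad L'=(1+1/H)L.$$

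The function $Z_{\tau,h}$ is $2$-Lipschitz. Rounding $\widehat w_{k,h}$ to the net, and using (12) with $\iota/\lambda\le1/H$, gives

$$\Big(\sum_{\tau<k}Z_{\tau,h}(\widehat w_{k,h})^2\Big)^{1/2}\le2+\sqrt{2Hd\iota}+L'y_h. \tag{15}$$

**Error recursion.** The normal equations read

$$\Lambda_{k,h}e_{k,h}=\sum_{\tau<k}x_{\tau,h}\Big(\varepsilon_{\tau,h}(V_{h+1}^\star)+(\widehat V_{k,h+1}-V_{h+1}^\star)(S_{\tau,h+1})\Big)-\lambda w_h^\star.$$

At every stage,

$$|\widehat V_{k,h}-V_h^\star|(S_{\tau,h})\le|\langle x_{\tau,h},e_{k,h}\rangle|+Z_{\tau,h}(\widehat w_{k,h}).$$

Let $\beta'=\beta+2+\sqrt{2Hd\iota}\le2\sqrt H\beta$. By (10), (11), and (15), we have $y_H\le\beta'$ and $y_h\le\beta'+(1+L')y_{h+1}$. Hence

$$\|e_{k,h}\|_{\Lambda_{k,h}}\le\beta'(1+L')^H/L'\le2e\sqrt H\beta(1+L)^H/L. \tag{16}$$

**Summation.** Greediness gives $\langle\Delta_h^{\pi^k}(s,a),\widehat w_{k,h}\rangle\le0$. The performance-difference identity and (2) therefore yield

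$$V_1^\star-V_1^{\pi^k}=\sum_h\mathbb E^{\pi^k}\max_a\langle\Delta_h^{\pi^k}(S_h,a),w_h^\star\rangle\le L\sum_h\|e_{k,h}\|_{\Sigma_h(\pi^k)}.$$

Let $\bar\Lambda_{k,h}=\lambda I+\sum_{\tau<k}\Sigma_h(\pi^\tau)$ and $t_{k,h}=\mathrm{tr}(\Sigma_h(\pi^k)\bar\Lambda_{k,h}^{-1})\le1$. By (12), $\bar\Lambda_{k,h}\preceq3\Lambda_{k,h}$, so

$$\|e_{k,h}\|_{\Sigma_h(\pi^k)}^2\le3t_{k,h}\|e_{k,h}\|_{\Lambda_{k,h}}^2.$$

Since $\det\bar\Lambda_{k+1,h}\ge(1+t_{k,h})\det\bar\Lambda_{k,h}$, we have $\sum_kt_{k,h}\le2d\log(1+K)\le2d\iota$. Cauchy–Schwarz and (16) now give

$$\mathrm{Reg}(K)\le2e\sqrt6\,H^{3/2}(1+L)^H\beta\sqrt{dK\iota},$$

and $2e\sqrt6<14$. ∎

## References

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Alekh Agarwal, Sham Kakade, Akshay Krishnamurthy, and Wen Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*, 2020.

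Hamsa Bastani, Mohsen Bayati, and Khashayar Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3):1329–1349, 2021.

Jinglin Chen, Aditya Modi, Akshay Krishnamurthy, Nan Jiang, and Alekh Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. arXiv:2206.10770, 2022.

Luca Civitavecchia and Matteo Papini. Exploration-free reinforcement learning with linear function approximation. *Reinforcement Learning Journal*, 6:1856–1879, 2025.

Christoph Dann, Yishay Mansour, Mehryar Mohri, Ayush Sekhari, and Karthik Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. In *ICML*, 2022.

Michael L. Fredman and Donald E. Knuth. Recurrence relations based on minimization. *Journal of Mathematical Analysis and Applications*, 48:534–559, 1974.

Chi Jin, Zhuoran Yang, Zhaoran Wang, and Michael I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

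Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

Hao Liang, Jiayu Cheng, Sean R. Sinclair, and Yali Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.

Manoj Saravanan and Rohit Kumar Salla. When can pure exploitation succeed in linear RL? Decoys and self-identifiability for greedy LSVI. *Reinforcement Learning Journal*, 7, 2026. Statement numbers refer to the version with supplementary sections S.1–S.8.

Aleksandrs Slivkins, Yunzong Xu, and Shiliang Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. In *NeurIPS*, 2025.

Joel A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

Ruosong Wang, Dean P. Foster, and Sham M. Kakade. What are the statistical limits of offline RL with linear function approximation? In *ICLR*, 2021.
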